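# NEARLY MINIMAX TRACKING OF A DRIFTING OPTIMUM FROM NOISY GRADIENTS IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A processor with $p$ weights receives one noisy gradient per step of an error surface whose condition number is at most $\kappa$. The optimum moves by at most $\Delta$ per step. The shape of the surface may change arbitrarily, even in response to the weights. This report determines the least steady-state root-mean-square weight error that any processor can guarantee, to within a factor of order $\log^3\kappa$. For additive noise of normalized level $s$, this error is

$$\Delta\Big(s^{2/3}+\min\big\{\kappa,\ \sqrt{p\kappa}+(p\kappa s)^{1/3}+(ps^2)^{1/3}\big\}\Big).$$

Noise that grows with the weight error is also treated. The upper bound holds for all parameter values. The lower bound requires that $\kappa$ exceed an absolute constant and that $p$ exceed a constant multiple of the logarithm of the normalized error. It covers randomized processors, and it uses quadratic surfaces that respond to the weights and to the past noise.

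## I. INTRODUCTION

### A. PURPOSE

Brown [1, Part II] bounded the damage that a nonstationary environment can do to the gradient-descent algorithm. His bound depends on the eigenvalue limits, two noise constants, and the speed of the optimum. It does not depend on the number of weights, and it does not tell the designer whether another processor would do better.

The aim here is to carry out the worst-case analysis over all processors.

### B. THE PROBLEM

At time $n$ the *processor* selects $W_n\in\mathbb R^p$, using the earlier measurements and, if it wishes, random numbers. The *environment*, knowing the past and $W_n$, selects the optimum $W_n^*$, the gradient $J_n$, and the law of the measurement $Z_n$. Let $\mathcal F_n$ contain everything determined before $Z_n$ is drawn. Put $Y_n=W_n-W_n^*$ and assume $E\|W_0^*\|^2<\infty$. The following conditions hold almost surely, with $\lambda_*>0$, $\kappa\ge1$ and $\Delta>0$.

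**Condition (A1).** $\ \langle J_n,Y_n\rangle\ge\lambda_*\|Y_n\|^2$ and $\|J_n\|^2\le\kappa\lambda_*\langle J_n,Y_n\rangle$.

**Condition (A2).** $\ E[Z_n|\mathcal F_n]=J_n$ and $E[\|Z_n-J_n\|^2|\mathcal F_n]\le\sigma_1^2+\sigma_2^2\|Y_n\|^2$.

**Condition (A3).** $\ \|W_{n+1}^*-W_n^*\|\le\Delta$.

Condition (A1) holds when $J_n=R_nY_n$ for a symmetric $R_n$ with eigenvalues in $[\lambda_*,\kappa\lambda_*]$. It also holds for every $\lambda_*$-strongly convex surface with a $\kappa\lambda_*$-Lipschitz gradient. Brown's sector conditions (C1)–(C3), taken without linearity, imply it with $\kappa=(\lambda^*/\lambda_*)^2$. Condition (A2) is his noise model, and (A3) is the almost-sure form of his bounded-increment class.

The processor knows the constants in these conditions. The quantity sought is

$$b_{\rm opt}=\inf_{\text{processors}}\ \sup_{\text{environments}}\ \limsup_{n\to\infty}\big(E\|Y_n\|^2\big)^{1/2}.\tag{1.1}$$

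### C. APPROACH

At distance $b$ from the optimum, the noise-to-signal ratio of the weakest possible gradient is

$$\nu(b)=\frac{\sqrt{\sigma_1^2+\sigma_2^2b^2}}{\lambda_*b}.$$

The time needed to halve the error will turn out to be governed by

$$\mathcal T(\nu)=\nu^2+\min\{\kappa,\,S(\nu)\},\qquad S(\nu)=p\nu^2+\sqrt{p\kappa(1+\nu)}.\tag{1.2}$$

Equilibrium is reached when the optimum can move a distance $b$ in this time. Define $b^*$ and $\nu^*$ by

$$b^*=\Delta\,\mathcal T(\nu^*),\qquad \nu^*=\nu(b^*).\tag{1.3}$$

Since $\mathcal T(\nu(b))$ is continuous, nonincreasing in $b$, and at least one, there is exactly one solution, and $b^*\ge\Delta$.

### D. CONTRIBUTIONS

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

1) For all parameter values, $b_{\rm opt}\le C\log^3(2\kappa)\,b^*$ (Theorem 4.2). A new adaptation algorithm is given for the range in which gradient descent falls short.

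2) If $\kappa\ge C$ and $p\ge C\log(2b^*/\Delta)$, then $b_{\rm opt}\ge c\,b^*$ (Theorem 5.1). Quadratic surfaces that respond to the weights and to the past noise suffice.

3) Under the hypotheses of 2), constant-gain gradient descent is optimal within an absolute factor when $p\ge\kappa$ or $p\nu^{*2}\ge\kappa$. Elsewhere it can lose a power of $\kappa$. The least error can also exceed, by a power of $\kappa$, the sum of the noise-free error and the classical noise term (Section VI).

## II. EARLIER WORK ON THE TRACKING PROBLEM

Dynamic stochastic approximation goes back to Dupač [2]. For smooth strongly convex surfaces and additive noise, Cutler, Drusvyatskiy and Harchaoui [3] show that tuned gradient descent has error of order

$$\kappa\Delta+(\sigma_1^2\Delta/\lambda_*^2)^{1/3}.\tag{2.1}$$

The second term is the classical nonparametric rate for a Lipschitz signal in noise. Related statistical lower bounds appear in [5], [6], and the effect of momentum is examined in [7].

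For exact gradients, Madden, Becker and Dall'Anese [4] show that the worst-case error of tuned gradient descent is $(\kappa+1)\Delta/2$. They also prove a lower bound of order $\sqrt\kappa\,\Delta$ in infinite dimension. They attain that order by measuring old surfaces repeatedly, which is not permitted here. For a stationary optimum, exact gradients and unrestricted dimension, gradient descent is known to be optimal under sector conditions [8]. These works do not determine the joint effect of noise, conditioning and dimension.

It is familiar from cutting-plane methods [9], and from second-order regression with drift [10], that finite dimension can substitute for good conditioning. Several other ideas are borrowed below:

- The weights are chosen as a Gaussian average of the gradient of a convex function, as in follow-the-perturbed-leader methods [11]. Sellke's functional Steiner point [12] is a close relative.
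- The multiplier in (3.1) resembles the self-balancing walk of Alweiss, Liu and Sawhney [13].
- The majority selection in Section IV-B is due to Nemirovski and Yudin [9].
- Lattimore [14] showed that regression is harder when the regressors depend on past noise. A similar effect underlies Lemma 5.2, although the construction is different.

## III. THE ADAPTATION ALGORITHM

In Sections III–V the gradients are scaled so that $\lambda_*=1$.

### A. DERIVATION

Represent a weight vector $w$ by the function $F(v)=\langle w,v\rangle+\frac\mu2\|v\|^2$. Then $w=E\nabla F(V)$ for a centered Gaussian vector $V$. Replacing $F(v)$ by $F(v-z)$ performs the gradient step $w\to w-\mu z$.

A gradient remains a valid direction after multiplication by any positive number. We use this freedom by letting the multiplier depend on $v$. With $V\sim N(0,B^2I)$, put

$$\alpha(v)=1+B^{-2}\langle z,v\rangle,\qquad L(v)=v-\alpha(v)z.\tag{3.1}$$

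The map $L$ is one step of an LMS filter with input $z$. It shifts the law of $V$ and also contracts it along $z$. The contraction pays for the second-order cost of the shift, and this cost is what forces a small gain in ordinary gradient descent.

**Lemma 3.1.** Let $F$ be convex with a $\Lambda$-Lipschitz gradient. Let $w=E\nabla F(V)$, and let $\|z\|\le B/\ell$ with $\ell\ge4$. Then

$$EF(L(V))+\langle z,w\rangle\le EF(V)+\Lambda B^2e^{-\ell^2/32}.$$

The proof is in Appendix A.

### B. THE BASIC RUN

The run is described with center $0$ and radius $1$. Other centers and radii are obtained by translating the weights and scaling weights and measurements alike. Write $\theta_n$ for the optimum in these coordinates.

Given a noise level $\nu$, put

$$\delta=10^{-8},\qquad \ell^2=C_1\log(2\kappa),\qquad B=\frac{\ell}{\delta}\Big(\sqrt{\kappa(1+\nu)}+\sqrt p\,\nu^2\Big),$$

$$G=B/\ell,\qquad B_0=\ell\sqrt p\,B=\ell^2S(\nu)/\delta,\qquad \mu=\delta/\kappa,\qquad N=\lceil B_0/\delta\rceil,$$

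where $C_1$ is a large absolute constant. The run is used only when $B_0\le\kappa$. These choices give

$$G\ge3\sqrt\kappa,\qquad \frac{\kappa\nu}{B^2}\le\delta^2,\qquad \frac{B_0\nu^2}{B^2}\le\delta,\qquad \frac{\nu^2}{G}\le\delta,\qquad \nu^2\le\kappa.\tag{3.2}$$

Define the soft limiter $\operatorname{sat}(z)=z/\sqrt{1+\|z\|^2/G^2}$. Direct differentiation shows that it is 1-Lipschitz and that its second derivative has norm at most $3/G$.

Start with $F_1(v)=\|v\|^2/(2B_0)$. For $n=1,\dots,N$ do the following.

1. Compute $w_n=E_V\nabla F_n(V)$.
2. If $\|w_n\|\le2$, use $W_n=w_n$ and set $z_n=\operatorname{sat}(Z_n)$. Otherwise use $W_n=0$, ignore the measurement, and set $z_n=w_n/\|w_n\|^2$.
3. Define $\alpha_n$ and $L_n$ by (3.1) with $z=z_n$. Put $K_n=\{v:\|v\|\le B_0,\ |\langle z_n,v\rangle|\le B^2/4\}$ and

$$F_{n+1}(v)=F_n(L_nv)+\alpha_n(v)\langle z_n,w_n\rangle+\frac{\mu}{B^2}\langle z_n,v\rangle^2+\frac1\delta\operatorname{dist}(v,K_n)^2.\tag{3.3}$$

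The output is the average $\bar W$ of $W_1,\dots,W_N$.

## IV. TRACKING PROPERTIES OF THE ALGORITHM

### A. A SINGLE RUN

**Theorem 4.1.** Assume (A1) and $B_0\le\kappa$. Suppose that during the run $\|\theta_n\|\le1$ and $\|\theta_{n+1}-\theta_n\|\le1/N$. Suppose also that the noise is conditionally centered, with conditional mean square at most $\nu^2$. Let $\bar\theta$ be the average of the $\theta_n$. Then

$$P\{\|\bar W-\bar\theta\|\le1/100\}\ge0.9.$$

**Proof of Theorem 4.1.**

*The limited measurements.* Put $y_n=w_n-\theta_n$. Write $z_n=g_n+\xi_n$, where $g_n=\operatorname{sat}(J_n)$ if $\|w_n\|\le2$, and $g_n=z_n$ otherwise. Let $r_n=\langle g_n,y_n\rangle$ and $\chi_n=\langle\xi_n,y_n\rangle$. We claim that

$$\|g_n\|^2\le\kappa r_n,\qquad \|W_n-\theta_n\|^2\le2r_n.\tag{4.1}$$

If $\|w_n\|>2$, then $\frac12\le r_n\le\frac32$ and $\|g_n\|\le\frac12$, which proves the claim. Otherwise $\|y_n\|\le3$, and the first inequality follows from (A1) because the limiter only shortens $J_n$. Condition (A1) also gives $\langle J_n,y_n\rangle\ge\|J_n\|\|y_n\|/\sqrt\kappa$. Hence

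$$r_n\ge2^{-1/2}\min\{\|y_n\|^2,\ G\|y_n\|/\sqrt\kappa\}\ge\|y_n\|^2/2.$$

Let $E_n$ denote expectation given $\mathcal F_n$. The two properties of the limiter, with Taylor's theorem, give

$$E_n\|\xi_n\|^2\le\nu^2,\qquad |\chi_n|\le3\|\xi_n\|,\qquad |E_n\chi_n|\le\frac{9\nu^2}{2G}.\tag{4.2}$$

*The potential.* The linear part of $L_n$ is $M=I-z_nz_n^T/B^2$. It has norm at most one, and $\mu M^2+2\mu z_nz_n^T/B^2\succeq\mu I$. Since $1/B_0\ge\mu$, induction shows that every $F_n$ is $\mu$-strongly convex. Its gradient has Lipschitz constant at most $1+N(2+2/\delta)\le C\kappa$.

Take $\theta_{N+1}=\theta_N$, and define

$$U_n=\max_v\{\langle v,\theta_n\rangle-F_n(v)\},\qquad \Phi_n=U_n+E_VF_n(V).$$

Then $\Phi_n\ge E_V\langle V,\theta_n\rangle=0$ and $\Phi_1\le B_0$.

*The Gaussian average.* Gaussian tail bounds give $P\{V\notin K_n\}\le2e^{-\ell^2/32}$. Since $0\in K_n$, the Cauchy–Schwarz inequality gives

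$$E_V\operatorname{dist}(V,K_n)^2\le\sqrt6\,pB^2e^{-\ell^2/64}.$$

Now $pB^2\le\kappa^2$ and $E_V\alpha_n(V)=1$. For $C_1$ large enough, Lemma 3.1 therefore yields

$$E_VF_{n+1}(V)\le E_VF_n(V)+\mu\|z_n\|^2+2\delta.\tag{4.3}$$

By (4.1), (4.2) and (3.2), $\mu E_n\|z_n\|^2\le2\delta r_n+2\delta$.

*The maximum.* Let $v_n$ attain $U_n$. Equation (3.3) and strong convexity give, for every $v$,

$$\langle v,\theta_{n+1}\rangle-F_{n+1}(v)\le U_n-\frac\mu2\|L_nv-v_n\|^2-\alpha_n(v)\langle z_n,y_n\rangle+\frac{\|v\|}N-\frac{t^2}\delta,\tag{4.4}$$

where $t=\operatorname{dist}(v,K_n)$. Let $v'$ be the point of $K_n$ nearest to $v$. Let $\bar v_n$ be the projection of $v_n$ onto the ball of radius $2B_0$. This ball contains $L_nv'$, so

$$\|L_nv'-\bar v_n\|\le\|L_nv'-v_n\|\le\|L_nv-v_n\|+t.$$

The sum of the third and fourth terms on the right of (4.4) is 2-Lipschitz in $v$. Replace $v$ by $v'$, and use $2t+\mu t^2/2-t^2/\delta\le2\delta$ and $B_0/N\le\delta$. This gives

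$$U_{n+1}\le U_n+3\delta+Q_n,\qquad Q_n=\max_{v\in K_n}\Big\{-\alpha_n(v)(r_n+\chi_n)-\frac\mu4\|L_nv-\bar v_n\|^2\Big\}.\tag{4.5}$$

The maximizing $v$ depends on the noise, but $\bar v_n$ is $\mathcal F_n$-measurable. To exploit this, write

$$\langle z_n,v\rangle=\langle g_n,\bar v_n\rangle+\langle g_n,L_nv-\bar v_n\rangle+\alpha_n(v)\|g_n\|^2+\langle\xi_n,\ v+\alpha_n(v)g_n\rangle,$$

and substitute in $\alpha_n(v)\chi_n$. On $K_n$ we have $\frac34\le\alpha_n\le\frac54$. Completing the square in $L_nv-\bar v_n$ gives

$$Q_n\le-\tfrac34r_n-\chi_n\Big(1+\frac{\langle g_n,\bar v_n\rangle}{B^2}\Big)+\frac{\chi_n^2\|g_n\|^2}{\mu B^4}+\frac{5|\chi_n|\|g_n\|^2}{4B^2}+\frac{3B_0|\chi_n|\|\xi_n\|}{B^2}.$$

By (3.2), (4.1) and (4.2), the conditional means of the last four terms are at most $14\delta$, $9\delta^3r_n$, $4\delta^2r_n$ and $9\delta$, respectively.

*Summation.* Combining these bounds with (4.3) and (4.5),

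$$E_n\Phi_{n+1}\le\Phi_n-\tfrac12r_n+31\delta.$$

Since $\Phi_1\le\delta N$ and $\Phi_{N+1}\ge0$, we get $N^{-1}\sum Er_n\le64\delta$. By (4.1) and convexity, $E\|\bar W-\bar\theta\|^2\le128\delta$. Markov's inequality finishes the proof. ∎

### B. CONTINUOUS OPERATION

Theorem 4.1 requires a ball known to contain the optimum. To operate indefinitely, the processor must also recover when the optimum has escaped.

**Theorem 4.2.** Under (A1)–(A3), for every $p\ge1$ and $\kappa\ge1$, there is a processor with

$$\limsup_n(E\|Y_n\|^2)^{1/2}\le C\log^3(2\kappa)\,b^*.$$

**Proof of Theorem 4.2.**

Define the constants of Section III-B with $\nu=3\nu^*$.

*The case $B_0>\kappa$.* Use gradient descent with gain $\eta=1/(\kappa+\nu^{*2})$. Conditions (A1) and (A2) give

$$E_n\|Y_n-\eta Z_n\|^2\le(1-\eta)\|Y_n\|^2+\eta b^{*2}.$$

As in [1], Minkowski's inequality shows that $b_n=(E\|Y_n\|^2)^{1/2}$ satisfies $b_{n+1}\le[(1-\eta)b_n^2+\eta b^{*2}]^{1/2}+\Delta$. Thus

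$$\limsup b_n\le b^*+2\Delta(\kappa+\nu^{*2}).\tag{4.6}$$

This bound holds for all parameter values. In the present case $\kappa\le C\log(2\kappa)\min\{\kappa,S(\nu^*)\}$, and the theorem follows.

*The case $B_0\le\kappa$.* With $C_2$ a large constant, put

$$I=\lceil C_2\log2\kappa\rceil,\qquad R=\max\{b^*,\ 100\Delta N(I^2+1)\},\qquad q=(2\kappa)^{-2}.$$

Here $S(\nu^*)\le\kappa$, so $R\le C\log^3(2\kappa)\,b^*$. Divide time into cycles of $N(I^2+1)$ steps. The optimum moves at most $R/100$ in a cycle. A cycle that begins with center $x_0$ proceeds as follows.

(i) Hold the weights at $x_0$ for $N$ steps, and let $A$ be the average of $\|Z_n\|$. With probability $q$ the cycle is *wide*, and $\rho_0=R+3A$. Otherwise $\rho_0=R$.

(ii) For $j=0,\dots,I-1$, put $\rho_j=2^{-j}\rho_0$. If $\rho_j<R$, hold the weights at $x_j$ for $NI$ steps and put $x_{j+1}=x_j$. Otherwise make $I$ runs with center $x_j$ and radius $\rho_j$. Let $x_{j+1}$ be an output that has more than half of the outputs within distance $\rho_j/25$. If there is none, take any output.

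The next cycle begins at $x_I$. All weights and centers in the cycle lie within $4\rho_0$ of $x_0$.

Let $\theta$ be the optimum just before the cycle, and put $a=\|x_0-\theta\|$. Let $a'$ be the corresponding distance for the next cycle. Condition on the past of the cycle.

In step (i), $\|Z_n\|$ has conditional mean at least $\|J_n\|\ge a-R/100$. Its conditional variance is at most $\nu^{*2}(a+R)^2$. Also $\|J_n\|\le\kappa\|Y_n\|$ and $N\ge\nu^{*2}/\delta$. For a wide cycle, Chebyshev's inequality at deviation $(a+R)/4$ and a direct second-moment bound give

$$P\{\rho_0<2a\}\le16\delta,\qquad E\rho_0^2\le C\kappa^2(a+R)^2.\tag{4.7}$$

Suppose that $\rho_j\ge R$ and $\|x_j-\theta\|\le\rho_j/2$. Then Theorem 4.1 applies to each run of stage $j$. Each output lies within $\rho_j/50$ of $\theta$ with conditional probability at least $0.9$. By the Azuma–Hoeffding inequality, more than half do so, except with probability $e^{-I/4}$. In that event the stage *succeeds*, and

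$$\|x_{j+1}-\theta\|\le3\rho_j/50\le\rho_{j+1}/2.$$

Define $H(a)=0$ for $a\le R/2$, and $H(a)=a^2+200R^2/q^2$ otherwise. On the event $\rho_0\ge2a$ there are three possibilities.

- Some stage fails. Given $\rho_0$, this has probability at most $Ie^{-I/4}$, and $a'\le5\rho_0$.
- No stage fails and $\rho_0\ge2^IR$. Then $a'$ and $R$ are both at most $2^{-I}\rho_0$.
- No stage fails and $\rho_0<2^IR$. Then $a'\le R/2$.

For $C_2$ large, it follows that in either kind of cycle

$$E[H(a');\ \rho_0\ge2a]\le\frac q{100}(a+R)^2.\tag{4.8}$$

If $a\le R/2$, then $\rho_0\ge2a$ always holds, and $EH(a')\le qR^2/4$.

Let $a>R/2$. In a wide cycle with $\rho_0<2a$ we have $a'\le10a$, so $H(a')\le100H(a)$. Equations (4.7) and (4.8) then give $EH(a')\le H(a)/2$ for a wide cycle. In any other cycle $a'\le a+3R$, which gives $H(a')\le(1+q/4)H(a)$. In all cases, therefore,

$$EH(a')\le(1-q/4)H(a)+qR^2/4.$$

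Over successive cycles, $\limsup EH(a)\le R^2$, and so $\limsup Ea^2\le2R^2$. During a cycle $\|Y_n\|\le a+5\rho_0$. By (4.7) and the choice of $q$, the mean of $\rho_0^2$ over both kinds of cycle is at most $C(a+R)^2$. Hence $\limsup E\|Y_n\|^2\le CR^2$. ∎

## V. A WORST-CASE ANALYSIS FOR ALL PROCESSORS

**Theorem 5.1.** Suppose that $\kappa\ge C$ and $p\ge C\log(2b^*/\Delta)$. There is an environment satisfying (A1)–(A3) in which every processor has

$$\limsup_n(E\|Y_n\|^2)^{1/2}\ge c\,b^*.$$

In this environment $J_n=R_nY_n$, where $R_n$ is symmetric, $\mathcal F_n$-measurable, and has eigenvalues in $[1,\kappa]$. Moreover $\|J_n\|\le\sqrt\kappa\,\|Y_n\|$.

*Remark.* The last inequality shows that the bound also holds under Brown's sector conditions with $\lambda^*/\lambda_*=\sqrt\kappa$, when the surfaces may depend on the past.

The environment will keep a random direction hidden from the processor. Two standard bounds are used. If $u$ is uniform on the unit sphere of $\mathbb R^m$, $x$ is fixed, and $\zeta\sim N(0,I_m)$, then

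$$P\{\langle x,u\rangle>\|x\|/16\}\le e^{-m/512},\qquad P\{\|\zeta\|>2\sqrt m\}\le e^{-m/2}.\tag{5.1}$$

The constants of Section III-B play no part in this section.

### A. SCREENS

**Definition.** A *screen* of length $N$ and noise level $\nu$ is a randomized rule on $\mathbb R^m\oplus\mathbb R^{2m}$ of the following kind.

It first draws $u$ uniformly from the unit sphere of $\mathbb R^m$, and draws points $t_1,\dots,t_N\in\mathbb R^{2m}$. It then receives questions $x_1,\dots,x_N$. If $\|x_n\|>1/2$, it gives no answer. Otherwise it selects $g_n$, then draws $\xi_n$, and answers $g_n+\xi_n$. Given everything determined before it, $\xi_n$ is centered and has mean square at most $\nu^2$.

For any questioner that uses only earlier answers and independent random numbers, the following must hold for all $n$, except with probability $1/(8N)$:

(S1) $\|t_n\|\le1/16$ and $\|t_{n+1}-t_n\|\le1/N$;

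(S2) $\langle x_n,u\rangle\le\|x_n\|/16$;

(S3) if $x_n$ is answered, then $\langle g_n,x_n-u-t_n\rangle\ge20$ and $\|g_n\|\le\sqrt\kappa/2$.

In the next two lemmas assume $\kappa\ge C$ and $m\ge C\log(2N)$.

**Lemma 5.1.** A screen exists if $N\le c\max\{\nu^2,\min(\kappa,m\nu^2)\}$.

**Proof of Lemma 5.1.**

Take $t_n=0$. Answer $-40u+\beta\zeta_n$, where the $\zeta_n$ are independent standard Gaussian vectors in $\mathbb R^m$. The term $\beta\zeta_n$ can be accounted for in either of two ways.

- All of it is noise, and $\beta^2=\nu^2/m$.
- Only its component along the $\mathbb R^m$-part of $x_n-u$ is noise. The rest, which is independent of this component, is included in $g_n$. Take $\beta^2=\min\{\nu^2,\kappa/(64m)\}$.

In both cases $\langle g_n,x_n-u\rangle=40(1-\langle x_n,u\rangle)\ge20$. By (5.1), the bound on $\|g_n\|$ fails with total probability at most $Ne^{-m/2}$.

Consider the reference experiment in which the answers are $\beta\zeta_n$. There the questions are independent of $u$, so (S2) fails with probability at most $Ne^{-m/512}$. The likelihood ratio of the true experiment has second moment at most $\exp(1600N/\beta^2)$. This is at most $e^{m/1024}$ when $N\le cm\beta^2$. By the Cauchy–Schwarz inequality, (S2) fails in the true experiment with probability at most $\sqrt N\,e^{-m/2048}$. ∎

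### B. A SCREEN THAT DISCLOSES NOTHING

**Lemma 5.2.** If $m\nu^2\le\kappa$, a screen exists for $N\le c\min\{\kappa,\sqrt{m\kappa(1+\nu)}\}$.

The answers will be exactly independent of $u$. Each answer uses up some of the questioner's uncertainty about $t_n$, and the drift replenishes it. The noise allows one coordinate of $t_n$ to serve for about $\nu$ answers.

**Proof of Lemma 5.2.**

With $c_1$ a small constant, put

$$G=\frac{\sqrt\kappa}8,\qquad \gamma=\frac{20}G,\qquad h=\min\{m,\lfloor c_1\kappa\rfloor\},\qquad k=\max\{1,\lfloor c_1\nu\rfloor\},\qquad K=\lfloor hk/10\rfloor.$$

Since $m\nu^2\le\kappa$, these satisfy

$$4\gamma\sqrt{hk}\le\tfrac1{16};\qquad\text{and if }k\ge2,\quad 60k\le\nu,\quad 6k\gamma\sqrt m\le1.\tag{5.2}$$

*The path.* Choose two banks of $h$ coordinates in $\mathbb R^{2m}$, and fill them with independent $N(0,k\gamma^2)$ values. The banks are used alternately, for $K$ steps at a time. The bank in use is held fixed. Meanwhile the other moves at constant speed to fresh independent values with the same law.

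Each bank vector drawn has norm at most $2\gamma\sqrt{hk}$, except with probability $e^{-h/2}$. When all do, $\|t_n\|\le1/16$ and the speed is at most $80\gamma/\sqrt{hk}$. Thus (S1) holds for $N\le c\sqrt{\kappa hk}$, which covers the stated range.

*The public record.* The screen keeps a record of variables called *public*. Its answers depend only on these and on the questions. At each moment one coordinate $i$ of the bank in use is active, and its value has the form

$$t^{(i)}=a+\langle\psi,u\rangle+D.\tag{5.3}$$

Here $a\in\mathbb R$, $\psi\in\mathbb R^m$ and a counter $j\in\{0,\dots,k\}$ are public. A newly activated coordinate has $a=0$, $\psi=0$ and $j=k$. The following property will be maintained.

(P) Given the public record and the questions, $u$ is uniform and $D\sim N(0,j\gamma^2)$. They are independent of each other and of the Gaussian values not yet used, which keep their original law.

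Let $x$ be a question with $\|x\|\le1/2$. Write $x'$ for its $\mathbb R^m$-part, and put $y=x-u-t_n$. Define the public offset $\omega=x^{(i)}-a-\langle\psi,x'\rangle$. With $e_i$ the coordinate vector, (5.3) gives

$$\langle e_i-\psi,\ y\rangle=\omega-D.\tag{5.4}$$

*First step: obtaining an offset.* If $j=0$, activate the next coordinate. Draw $\eta\sim N(0,\gamma^2)$ jointly with $D$, so that $D-\eta$ is $N(0,(j-1)\gamma^2)$ and is independent of $\eta$. Make $\eta$ public, add it to $a$, subtract it from $D$, and decrease $j$ by one. This preserves (P).

Repeat until $|\omega|\ge\gamma$. Each trial succeeds with conditional probability at least $P\{|N(0,1)|\ge1\}>0.3$.

*Second step: the answer.* Put $\varepsilon=\operatorname{sgn}\omega$. If $j=0$, then $D=0$. Answer $g=\varepsilon G(e_i-\psi)$ without noise. By (5.4), $\langle g,y\rangle=G|\omega|\ge20$. When $k=1$ this is the only case.

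If $j\ge1$, the term $D$ in (5.4) must be cancelled. Define

$$v=-\frac{u+x'}{1-\|x'\|^2},\qquad v'=\frac{u-x'}{1-\|x'\|^2}.$$

Both vectors are affine in $u$. Because $\|u\|=1$,

$$\langle v,y\rangle=1,\qquad \|v\|^2+\|v'\|^2=\frac{2(1+\|x'\|^2)}{(1-\|x'\|^2)^2}<9.\tag{5.5}$$

The second quantity does not depend on $u$. Hence

$$f(u)=\tfrac13\Big(v,\ v',\ \sqrt{9-\|v\|^2-\|v'\|^2}\Big)\in\mathbb R^{2m+1}$$

is a unit vector that is affine in $u$.

Given $u$, let $\Xi=(\zeta,\zeta',\zeta'')$ be a standard Gaussian vector in $\mathbb R^{2m+1}$, jointly Gaussian with $D$, with $\operatorname{Cov}(D,\Xi)=\gamma f(u)$. This is possible because $j\ge1$. Put $\beta=3j\gamma$ and answer

$$\varepsilon G\,(e_i-\psi+\beta\zeta).\tag{5.6}$$

Then make $\Xi$ public. Its conditional law given $u$ does not depend on $u$. The remainder $D-\gamma\langle f(u),\Xi\rangle$ is $N(0,(j-1)\gamma^2)$ and is independent of $(u,\Xi)$. The subtracted term is affine in $u$, so it can be absorbed into $a$ and $\psi$. Decreasing $j$ by one restores (P). The change in $\psi$ is

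$$\frac{\gamma(\zeta'-\zeta)}{3(1-\|x'\|^2)}.\tag{5.7}$$

*Separating gradient from noise.* Gaussian regression on $D$, given $u$, yields $\beta\zeta=Dv+\chi$. Here $\chi$ is centered Gaussian, is independent of $D$, and has covariance at most $\beta^2I$.

Let $\chi_1$ be the regression of $\chi$ on the scalar $\langle\chi,x'-u\rangle$, and put $\chi_0=\chi-\chi_1$. Then $\chi_0$ and $\chi_1$ are independent, and $\langle\chi_0,y\rangle=0$. The covariance of $\chi_1$ has rank one, so $E\|\chi_1\|^2\le\beta^2$. The answer (5.6) equals $g+\xi$, where

$$g=\varepsilon G\,(e_i-\psi+Dv+\chi_0),\qquad \xi=\varepsilon G\chi_1.$$

The screen draws $\chi_0$ first, then $\chi_1$, and then $(\zeta',\zeta'')$ from their conditional law. Thus $\xi$ is centered given everything determined before it. Its mean square is at most $(60k)^2\le\nu^2$. By (5.4) and (5.5),

$$\langle g,y\rangle=\varepsilon G(\omega-D+D)=G|\omega|\ge20.$$

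*The exceptional events.* A bank permits $hk\ge10K$ decrements of the counter. At most $K$ are used in second steps, which leaves $9K$ trials for at most $K$ successes. The bank is therefore exhausted with probability at most $e^{-cK}$. If this happens, the screen answers zero from then on.

If $k=1$, then $\psi=0$ and $\|g\|=G$. If $k\ge2$, the vectors $\zeta$, $\zeta'$ and $\chi_1/\beta$ all have norm at most $2\sqrt m$, except with total probability $CNe^{-cm}$. By (5.2) and (5.7), each of $\|\psi\|$, $\beta\|\zeta\|$ and $\|\chi_1\|$ is then at most one. Hence $\|g\|\le4G=\sqrt\kappa/2$, which gives (S3).

By (P), the questions are independent of $u$, so (5.1) gives (S2). The total failure probability is at most $CNe^{-ch}$. This is below $1/(8N)$, since $m\ge C\log 2N$, $N\le\kappa$ and $\kappa\ge C$. ∎

### C. CONSTRUCTION OF THE ENVIRONMENT

**Proof of Theorem 5.1.**

Put $m=\lfloor p/6\rfloor$ and $\nu=\nu^*/2$. If $m\nu^2>\kappa$, use Lemma 5.1. Otherwise use the better of the two lemmas. This gives a screen whose length $N$ is a power of two and satisfies

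$$c\,\mathcal T(\nu^*)\le N\le\mathcal T(\nu^*)=b^*/\Delta.$$

The environment works in episodes. Each episode starts from the current optimum $o_0$, which the processor may know exactly, and doubles the hidden distance in stages.

*An episode.* Draw independent screens $(u^j,t^j_n)$ for $j=0,\dots,1+\log_2N$. Place them alternately in two orthogonal $3m$-dimensional subspaces. For $j\le\log_2N$, stage $j$ has $2^j$ steps and scale $\rho_j=2^j\Delta/4\le b^*$. At its $n$th step the optimum is $o_j+\rho_j\vartheta$, where

$$\vartheta=u^j+t_n^j+\frac{2(n-1)}{2^j}\,(u^{j+1}+t_1^{j+1}).$$

The next stage has origin $o_{j+1}=o_j+\rho_j(u^j+t^j_{2^j})$. Under (S1), all increments of the optimum are at most $\Delta$, including those between stages.

Write the weight vector as $o_j+\rho_jx$, and put $y=x-\vartheta$. Submit to screen $j$ the component of $x$ in its subspace. If $\|x\|\le1/2$, use the screen's $g$ and $\xi$. Otherwise take $g=300x$ and $\xi=0$. The gradient is $\rho_jg$, and the measurement is $\rho_j(g+\xi)$.

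Screen $j$ is independent of all measurements made before stage $j$. The processor is therefore an admissible questioner for it. For the same reason, (5.1) gives $\langle x,u^{j+1}\rangle\le\|x\|/16$ during stage $j$, except with probability $e^{-m/512}$ per step. With probability at least $1/2$, these inequalities and (S1)–(S3) hold throughout the episode.

Each of these conditions can be checked before the noise of the current step is drawn. At the first violation the environment abandons the episode. For the remaining steps it leaves the optimum at its previous value and returns $Z_n=J_n=Y_n$.

*Admissibility.* Before any violation, $1\le\|\vartheta\|\le5/2$ and $\langle x,\vartheta\rangle\le\frac38\|x\|$. Hence

$$\|y\|^2\ge\|x\|^2-\tfrac34\|x\|+1\ge\tfrac34.\tag{5.8}$$

If $\|x\|\le1/2$, then $\|y\|\le3$ and (S3) applies. If $\|x\|>1/2$, then $\|x\|/4\le\|y\|\le6\|x\|$ and $\langle g,y\rangle\ge75\|x\|^2$. In either case, for $\kappa\ge C$,

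$$\langle g,y\rangle\ge2\|y\|^2,\qquad \|g\|^2\le\kappa\|y\|^2.\tag{5.9}$$

The symmetric matrix

$$R_n=I+\frac{(g-y)(g-y)^T}{\langle g-y,\,y\rangle}$$

maps $y$ to $g$. By (5.9) its eigenvalues lie in $[1,\kappa]$, so (A1) holds.

The noise has mean square at most

$$\rho_j^2\nu^{*2}/4\le\sigma_1^2+\sigma_2^2\rho_j^2/4.$$

Together with (5.8), this gives (A2). Condition (A3) holds by construction.

*The error.* At the last step of every episode, with probability at least $1/2$, inequality (5.8) gives $\|Y_n\|\ge\sqrt{3/4}\,N\Delta/4\ge c\,b^*$. ∎

If $p\ge\kappa$ or $p\nu^{*2}\ge\kappa$, then $b^*=\Delta(\kappa+\nu^{*2})$, and the right side of (4.6) equals $3b^*$. This proves the optimality of gradient descent asserted in Section I-D.

## VI. AN EXAMPLE

Suppose the noise is purely additive, so that $\sigma_2=0$. Put $s=\sigma_1/(\lambda_*\Delta)$. Solving (1.3) term by term gives, within absolute factors,

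$$\frac{b^*}\Delta\asymp s^{2/3}+\min\big\{\kappa,\ \sqrt{p\kappa}+(p\kappa s)^{1/3}+(ps^2)^{1/3}\big\}.\tag{6.1}$$

For $p\le\kappa$, the comparison with (2.1) is as follows. Errors are in units of $\Delta$.

| Noise level | Order of $b^*$ | Gradient descent |
|---|---|---|
| $s\le\sqrt{p\kappa}$ | $\sqrt{p\kappa}$ | $\kappa$ |
| $\sqrt{p\kappa}\le s\le\kappa$ | $(p\kappa s)^{1/3}$ | $\kappa$ |
| $\kappa\le s\le\kappa^{3/2}/\sqrt p$ | $(ps^2)^{1/3}$ | $\kappa$ |
| $\kappa^{3/2}/\sqrt p\le s\le\kappa^{3/2}$ | $\kappa$ | $\kappa$ |
| $s\ge\kappa^{3/2}$ | $s^{2/3}$ | $s^{2/3}$ |

No constant gain $\eta$ improves the entries $\kappa$ in the last column. Stability on the steepest surface requires $\eta\le2/(\kappa\lambda_*)$. A steady drift on the flattest surface then produces a lag of at least $\kappa\Delta/2$.

Take $p\asymp\sqrt\kappa$ and $s=\kappa$, so that both theorems apply for large $\kappa$. Apart from logarithmic factors, the noise-free error is $\kappa^{3/4}$, and the classical noise term is $\kappa^{2/3}$. The least attainable error is $\kappa^{5/6}$, which exceeds both. Gradient descent has error of order $\kappa$.

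## VII. CONCLUSION

### A. SUMMARY OF RESULTS

Under (A1)–(A3), with $\kappa\ge C$ and $p\ge C\log(2b^*/\Delta)$,

$$c\,b^*\le b_{\rm opt}\le C\log^3(2\kappa)\,b^*,$$

where $b^*$ solves (1.3). The upper bound needs no restriction on $p$ or $\kappa$. Relative to $\kappa$, a small number of weights permits much better tracking than gradient descent achieves. Gradient noise removes this advantage progressively, and the advantage is gone once $p\nu^{*2}$ reaches $\kappa$.

### B. RECOMMENDATIONS FOR FURTHER WORK

i) The logarithmic gap has not been closed. No matching lower bound is claimed when $p$ is below the stated logarithmic threshold.

ii) The surfaces in Theorem 5.1 respond to the weights and to the past noise. The error may be smaller for quadratic surfaces fixed in advance.

iii) Only the number of measurements has been counted. The algorithm stores the measurements of a run and evaluates a Gaussian integral at each step, and its constants are large. An inexpensive version would be useful.

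## APPENDIX A

## PROOF OF LEMMA 3.1

Assume $z\ne0$, and put $\tau=\|z\|/B\le1/4$. Write $V=V_\perp-BXz/\|z\|$, where $X\sim N(0,1)$. Define

$$\phi(x)=EF(V_\perp-Bxz/\|z\|).$$

Then $0\le\phi''\le\Lambda B^2$ almost everywhere, and $\tau E\phi'(X)=-\langle z,w\rangle$. The map $L$ sends $X$ to $(1-\tau^2)X+\tau$. The quantity to be bounded is therefore

$$E\phi((1-\tau^2)X+\tau)-E\phi(X)-\tau E\phi'(X).$$

This expression vanishes for affine $\phi$. It consequently equals $\int\phi''(a)k(a)\,da$, where $k(a)$ is its value for the function $(x-a)_+$.

Let $\varphi$ be the standard normal density and $h(a)=E(X-a)_+$, so that $h''=\varphi$. Put $t=a-\tau$. The derivative of $E(\sigma X-t)_+$ with respect to $\sigma$ is $\varphi(t/\sigma)$. Hence

$$k(a)=h(a-\tau)-h(a)+\tau h'(a)-\int_{1-\tau^2}^1\varphi(t/\sigma)\,d\sigma.$$

Taylor's theorem and the inequality $(1-\tau^2)^{-2}\le1+3\tau^2$ give

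$$k(a)\le\tau^2\varphi(t)\Big(\tfrac12e^{|t|\tau}-e^{-3t^2\tau^2/2}\Big).$$

For $|t|\le1/(4\tau)$ the bracket is negative, because $\frac12e^{1/4}<e^{-3/32}$. On the remaining set,

$$\int k_+\,da\le\tau^2e^{\tau^2/2}\,P\Big\{X>\frac1{4\tau}-\tau\Big\}\le e^{-1/(32\tau^2)}\le e^{-\ell^2/32}.$$

Multiplication by $\Lambda B^2$ gives the lemma. ∎
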